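# A Characterization of the Learnability of Lambek Grammars from Typed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dudau-Sofronie and Tellier proved that Lambek grammars are learnable from typed examples when each word has at most one category of each semantic type. We allow an arbitrary bound for each type, including no bound at all, and determine exactly which of the resulting classes are learnable in Gold's model, over any vocabulary of at least three words. The criterion is decidable when finitely many types are in use.

*Key words:* Lambek grammars, identification in the limit, typed examples, lexical ambiguity

## 1 Introduction

Positive results on learning categorial grammars in Gold's model [7] usually start by bounding lexical ambiguity. Building on Buszkowski and Penn [3], Kanazawa [9] showed that AB-grammars with at most $k$ categories per word can be identified from strings. Lambek grammars (LGs) are harder to learn. Those with one category per word can be identified from proof structures [2], but not from strings [6].

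Dudau-Sofronie and Tellier [5] (see also [16]) studied *typed examples*, in which each word comes with its semantic type. Their main theorem states that such data suffice for the LGs that give each word at most one category of each type. They remark that any constant can replace this bound. Their argument is that the data eventually bound the size of the target grammar, so it does not apply when a word may have arbitrarily many categories of one type. To our knowledge, theirs is still the best learnability theorem for LGs from these data. Recent results on other kinds of side information assume a substitutability property [10], or design the annotation for the purpose of learning [4].

We determine how far their hypothesis can be weakened. Give each type its own bound on ambiguity, finite or infinite. We prove the following, for vocabularies of at least three words.

- The resulting class is learnable if and only if none of its grammars has arbitrarily long *chains*, which are certain paths of axiom links (Theorem 1). The theorem of [5] and its constant-bound variant are cases in which there are no chains at all.
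- The class of all LGs is learnable if and only if every type has finitely many basic categories (Corollary 1).
- Learnability is decidable when finitely many types are allowed (Theorem 2). For infinitely many types there is a graph test, which is always sufficient and, under an explicit condition, also necessary (Theorem 3).

For instance, take Montague's types with an unlimited supply of basic categories of type $(e,t)$. Nouns, verbs, quantifiers and determiners may all be arbitrarily ambiguous, but learnability is lost if modifiers may be too. The languages of this learnable class are not covered by any choice of finite bounds (Proposition 1).

Section 2 fixes the definitions. Section 3 proves the characterization, gives the learner and draws the consequences.

## 2 Preliminaries

### 2.1 Categorial Grammars

**Definition 1 (Lambek grammars).** Let $\mathcal B$ be a countably infinite set of basic categories, or *atoms*, with $S\in\mathcal B$. Categories are built from atoms by forming $B/A$ and $A\backslash B$, written $/(A,B)$ and $\backslash(A,B)$ in [5]. An LG over a finite vocabulary $\Sigma$ is a finite set of *entries* $\langle a,A\rangle$, where $a\in\Sigma$ and $A$ is a category. The calculus [11] has the axioms $p\vdash p$ for $p\in\mathcal B$ and the following rules, in which $\Gamma$ is nonempty:

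$$\frac{\Gamma,A\vdash B}{\Gamma\vdash B/A}\,[/R]\qquad\qquad \frac{A,\Gamma\vdash B}{\Gamma\vdash A\backslash B}\,[\backslash R]$$

$$\frac{\Gamma\vdash A\quad \Delta,B,\Pi\vdash C}{\Delta,B/A,\Gamma,\Pi\vdash C}\,[/L]\qquad \frac{\Gamma\vdash A\quad \Delta,B,\Pi\vdash C}{\Delta,\Gamma,A\backslash B,\Pi\vdash C}\,[\backslash L]$$

A *parse* in $G$ is a sequence $\langle a_1,A_1\rangle\dots\langle a_n,A_n\rangle$ of entries of $G$ together with a derivation of $A_1,\dots,A_n\vdash S$. Its *positions* are $1,\dots,n$.

Derivability is decidable. Restricting the axioms to atoms loses nothing, since every $A\vdash A$ is derivable.

An atom is its own *head* and has no arguments. The categories $B/A$ and $A\backslash B$ have the head and the arguments of $B$, and also the right, respectively left, *argument* $A$.

Every atom occurrence in the conclusion of a derivation descends from exactly one axiom. The two occurrences that descend from the same axiom form a *link*.

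**Definition 2 (Levels).** We list the atom occurrences of a category $A$ in a sequence $[A]$ and give each an integer *level*. The sequence $[p]$ is $p$ at level $0$, and

$$[B/A]=[B]\,[A]^l,\qquad [A\backslash B]=[A]^r\,[B].$$

Here $X^r$ is $X$ reversed with all levels raised by one, and $X^l$ is $X$ reversed with all levels lowered by one. The sequence of the sequent $A_1,\dots,A_n\vdash C$ is $[A_1]\dots[A_n][C]^r$.

This is the translation into Lambek's pregroups [12]. The level of an occurrence in the antecedent depends only on its place in its own category. The next lemma is standard; item (2) is the planarity of proof nets [15].

**Lemma 1.** *In every derivation:*

1. *if the atoms are changed so that the two ends of each link still agree, the result is a derivation with the same links;*
2. *no two links cross in the sequence of the conclusion;*
3. *the level of the right end of a link is that of its left end plus one.*

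**Proof 1.** Item (1) holds because only the axioms require two different occurrences in a sequent to agree.

We prove (2) and (3) by induction. They hold for axioms. They are preserved when a prefix of the sequence is moved to the end and its levels are raised by two. Indeed, a rotation creates no crossing, and a link with levels $z,z+1$ whose left end alone is moved acquires the levels $z+1,z+2$. The inverse operation preserves them as well.

Rule $[/R]$ leaves the sequence unchanged. Rule $[\backslash R]$ turns $[A][\Gamma][B]^r$ into $[\Gamma][B]^r[A]^{rr}$, which is such a rotation. Rule $[\backslash L]$ inserts the sequence $[\Gamma][A]^r$ of its first premise, as a block, into that of its second premise. Rule $[/L]$ inserts the block $[A]^l[\Gamma]$, an inverse rotation of $[\Gamma][A]^r$. ∎

### 2.2 Semantic Types

**Definition 3 (Typed examples, after [5]).** Let $\Theta$ be a finite set of basic types with $t\in\Theta$. The set $Types(\Theta)$ is its closure under forming pairs $(u,v)$. A *typing function* $h$ maps categories to types and satisfies:

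- $h(S)=t$;
- each basic type is the image of at most one category;
- $h(B/A)=h(A\backslash B)=(h(A),h(B))$.

A parse with entries $\langle a_1,A_1\rangle\dots\langle a_n,A_n\rangle$ *yields* the typed example $\langle a_1,h(A_1)\rangle\dots\langle a_n,h(A_n)\rangle$. The *typed language* $TL_h(G)$ is the set of yields of parses in $G$.

The length $|A|$ or $|\tau|$ of a category or type is its number of leaves. We have $|A|\le |h(A)|$, and the type of each atom of $A$ is a subterm of $h(A)$. A grammar is *over* a set $T$ of types if the categories of all its entries have their types in $T$.

**Definition 4 (Open types).** A type is *open* if it is the type of infinitely many atoms. An atom is open if its type is.

An open type is one for which the number of syntactic distinctions, such as noun classes, is not limited in advance. The type $t$ is never open, since its only atom is $S$.

### 2.3 Learnability

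**Definition 5 (Learnability).** A class of LGs is *learnable from $h$-typed examples* if there is a computable function from finite sequences of typed examples to grammars with the following property. For every $G$ in the class and every enumeration of $TL_h(G)$, its values on the initial segments are eventually one fixed grammar $G'$ of the class, and $TL_h(G')=TL_h(G)$.

A family of languages has a *limit point* if it contains an infinite strictly increasing sequence of languages together with its union. Such a family cannot be learned, even by a noncomputable function [7, 9].

## 3 Learning Ambiguous Lambek Grammars from Typed Examples

### 3.1 Learnability Theorem

**Definition 6 (Budgets).** A *budget* is a function $\kappa:Types(\Theta)\to\mathbb N\cup\{\infty\}$. The class $\mathcal{LG}_{h,\kappa}$ consists of the LGs that give each word at most $\kappa(\tau)$ categories of type $\tau$, for every $\tau$. A type $\tau$ is *free* if $\kappa(\tau)=\infty$. A category, entry or position is free if its type is.

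We assume throughout that $h$ and $\kappa$ are computable. The class $\mathcal{LG}_{h\text{-}type}$ of [5] is the case $\kappa\equiv1$, and the class of all LGs is the case $\kappa\equiv\infty$.

**Definition 7 (Chains).** A *chain* of length $m\ge1$ in a parse consists of pairwise distinct free positions $v_0,\dots,v_m$ and links $\lambda_1,\dots,\lambda_m$. Each $\lambda_j$ must carry an open atom and join an occurrence at position $v_{j-1}$ to one at position $v_j$. A grammar is *chain-bounded* if the lengths of the chains in its parses are bounded.

A chain need not follow the order of the words.

**Theorem 1.** *Let $|\Sigma|\ge3$. For every $h$ and $\kappa$, the following are equivalent.*

- *(i) $\mathcal{LG}_{h,\kappa}$ is learnable from $h$-typed examples.*
- *(ii) The family of its typed languages has no limit point.*
- *(iii) Every grammar in $\mathcal{LG}_{h,\kappa}$ is chain-bounded.*
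- *(iv) For every finite set $T$ of types, the grammars of $\mathcal{LG}_{h,\kappa}$ over $T$ generate finitely many typed languages.*

*The implications (iii) ⇒ (iv) ⇒ (i) hold for every vocabulary.*

We begin with a reduction to finitely many grammars. Fix one *representative* atom for each type in $h(\mathcal B)$, and call a grammar *collapsed* if it uses only representatives.

**Lemma 2.** *Let $T$ be finite. There are finitely many collapsed grammars over $T$. For every $G\in\mathcal{LG}_{h,\kappa}$ over $T$, there is a collapsed $\bar G\in\mathcal{LG}_{h,\kappa}$ over $T$ that has chains of all the lengths that $G$ has.*

**Proof 2.** The categories of collapsed grammars over $T$ have bounded length and use finitely many atoms. This gives the first claim.

To obtain $\bar G$, replace each atom of $G$ by the representative of its type. This preserves types and fixes $S$. It cannot increase the number of categories that a word has of a given type. By Lemma 1(1), it sends parses to parses with the same links, and so it sends chains to chains. ∎

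The next lemma takes the place of the size bound of [5]. No such bound is available here: if $p_1,p_2,\dots$ have the same type, then all the grammars $\{\langle a,S/p_i\rangle,\langle b,p_i\rangle: 1\le i\le n\}$ have the same typed language. We show instead that the typed language is determined by the small subsets of the grammar, up to renaming.

**Lemma 3.** *Condition (iii) implies condition (iv).*

**Proof 3.** Fix a finite nonempty $T$. By (iii) and Lemma 2, a single number $d$ bounds the chains of all grammars of the class over $T$. Put

$$\ell=\max_{\tau\in T}|\tau|,\qquad N=\ell\,|\Sigma|\sum_{\tau\in T,\ \kappa(\tau)<\infty}\kappa(\tau),\qquad M=1+\ell+\dots+\ell^d .$$

*Normalization.* A *renaming* is a permutation of $\mathcal B$ that preserves $h$. Renamings preserve typed languages and membership in the class. Choose a finite set $\mathcal B_0$ of atoms that contains $S$ and, for each subterm $\sigma$ of a type in $T$, contains:

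- all the atoms of type $\sigma$, if $\sigma$ is not open;
- $N$ atoms of type $\sigma$, if $\sigma$ is open.

In a grammar of the class over $T$, the non-free entries contain at most $N$ atoms. After a renaming, all these atoms lie in $\mathcal B_0$. It suffices to consider grammars normalized in this way. In such a grammar, every atom outside $\mathcal B_0$ is open and occurs only in free entries.

*Profiles.* Call two sets of entries *similar* if a renaming that fixes $\mathcal B_0$ pointwise maps one onto the other. The *profile* of $G$ is the set of similarity classes of its subsets with at most $M$ entries.

Such a subset has at most $M\ell$ atoms. It is therefore similar to one whose atoms lie in a fixed finite set, namely $\mathcal B_0$ together with $M\ell$ further atoms of each open subterm of a type in $T$. Its categories have length at most $\ell$. Hence there are finitely many similarity classes, and finitely many profiles.

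*The profile determines the typed language.* Let $G$ and $G'$ have the same profile, and take a parse in $G$. Call a link *private* if its atom is outside $\mathcal B_0$. A private link carries an open atom, and both its ends are at free positions.

Consider the graph on all positions whose edges are the private links. Each position meets at most $\ell$ links. A shortest path between two distinct positions is a chain, so it has length at most $d$. Thus every connected component has at most $M$ positions.

The entries used in a component $K$ form a subset of $G$ with at most $M$ elements. So some renaming $\rho_K$ that fixes $\mathcal B_0$ pointwise sends them into $G'$. For every $K$, apply $\rho_K$ at the positions of $K$. The two ends of a private link lie in one component and are renamed alike. All other links are unchanged. By Lemma 1(1), the result is a parse in $G'$ with the same yield.

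Hence $TL_h(G)\subseteq TL_h(G')$, and equality follows by symmetry. ∎

For the converse, we would like to number the links of a chain with fresh atoms and stop the numbering at $n$. There are two difficulties. A sentence that has a parse with a long chain may also have one with only short chains, so we make the chain visible in the words. The marked words might then link up in closed cycles, which cannot be numbered. We exclude cycles by counting changes of direction modulo 3.

This last device is a discrete use of Hopf's theorem on turning tangents [8]. Turning numbers are used to weight loops locally in [1], and planarity is used to exclude cycles by local constraints in [14].

Fix three distinct words $a,b,c$. For a typed example $s$, let $\#_b(s)$ and $\#_c(s)$ count its free positions that carry $b$ and $c$ respectively.

**Lemma 4.** *For every $G\in\mathcal{LG}_{h,\kappa}$ there are grammars $H$ and $H_1\subseteq H_2\subseteq\cdots$ in $\mathcal{LG}_{h,\kappa}$ such that:*

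1. *$G$ has a chain of length $m$ if and only if some $s\in TL_h(H)$ has $\#_c(s)=2$ and $\#_b(s)=m-1$;*
2. *$TL_h(H)=\bigcup_n TL_h(H_n)$;*
3. *every $s\in TL_h(H_n)$ with $\#_c(s)=2$ has $\#_b(s)<n$.*

**Proof 4.** *Colours.* Let $F$ be the set of categories of the free entries of $G$. A *colour* is a tuple

$$q=(p,z,\delta,r,\pi),$$

where $p$ is an open atom that occurs at level $z$ in some member of $F$, and $\delta\in\{1,-1\}$, $r\in\mathbb Z/3$, $\pi\in\mathbb Z/2$. There are finitely many colours. Since $p$ is open, we can identify each colour with its own new atom of type $h(p)$.

An occurrence of $p$ in a member of $F$ *can emit* $q$ if its level is $z$. It *can receive* $q$ if its level is $z+\delta$. A colour $q'=(p',z',\delta',r',\pi')$ *follows* $q$ if

$$\pi'=\pi+1,\qquad r'=\begin{cases}r&\text{if }\delta'=\delta,\\ r+1&\text{if }\delta'\ne\delta.\end{cases}$$

*The grammar $H$.* Write $A[x:=q]$ for $A$ with the single occurrence $x$ replaced by $q$. The grammar $H$ consists of the non-free entries of $G$ and, for every $A\in F$, the entries:

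- $\langle a,A\rangle$;
- $\langle c,A[x:=q]\rangle$, whenever $x$ can emit or receive $q$;
- $\langle b,A[x:=q,\,y:=q']\rangle$, whenever $x\ne y$, $x$ can receive $q$, $y$ can emit $q'$, and $q'$ follows $q$.

Only free entries have changed, so $H\in\mathcal{LG}_{h,\kappa}$.

*Claim.* In any parse in $H$, the coloured links form disjoint paths. The ends of these paths are exactly the free positions carrying $c$. Their interior vertices are exactly the free positions carrying $b$.

Every occurrence of $q=(p,z,\delta,r,\pi)$ is an emitter at level $z$ or a receiver at level $z+\delta$. By Lemma 1(3), a link of colour $q$ joins an emitter to a receiver. Orient it towards the receiver. Again by Lemma 1(3), it points to the right if $\delta=1$ and to the left if $\delta=-1$.

A free position carrying $b$ has one incoming and one outgoing coloured link. These links are different, since their colours differ in $\pi$. A free position carrying $c$ meets exactly one coloured link, and the remaining positions meet none. So it remains only to exclude a directed cycle through $k\ge2$ positions $w_1<\dots<w_k$.

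Such a cycle must be $w_1\to w_2\to\dots\to w_k\to w_1$ or its reverse. This is clear for $k=2$. For $k\ge3$, take a link of the cycle, joining positions $u<v$. The other positions of the cycle form a path, and no link of that path crosses the chosen link, by Lemma 1(2). So these positions lie either all between $u$ and $v$ or all outside. Hence $\{u,v\}$ is $\{w_1,w_k\}$ or some $\{w_j,w_{j+1}\}$. The cycle joins $k$ distinct pairs, so it uses all of these.

Thus the cycle changes direction exactly twice, at $w_1$ and at $w_k$. Each colour on it follows the preceding one, so going once around gives $r=r+2$ in $\mathbb Z/3$. This contradiction proves the claim.

*Item (1).* Take a chain $v_0,\dots,v_m$ in a parse in $G$. Give $\lambda_j$ the colour $(p,z,\delta,r,\pi)$, where $p$ is its atom, $z$ is the level of its end at $v_{j-1}$, and $z+\delta$ is the level of its end at $v_j$. Start with $r=\pi=0$, and choose their later values so that each colour follows the preceding one. Put the word $c$ at $v_0$ and $v_m$, the word $b$ at the other $v_j$, and the word $a$ at all remaining free positions. By Lemma 1(1), this is a parse in $H$, and it has the required counts.

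Conversely, take a parse in $H$ with these counts. By the claim, its coloured links form one path with $m$ links. Replace each colour by its atom $p$. The categories at free positions are now in $F$, so the words at those positions can be changed to give entries of $G$. The result is a parse in $G$ with a chain of length $m$.

*Items (2) and (3).* For each colour $q$, take further new atoms $q_1,q_2,\dots$ of the same type. Let $H_n$ consist of the uncoloured entries of $H$ and the following versions of its coloured entries:

- in a $c$-entry, an emitted $q$ becomes $q_1$, and a received $q$ becomes any $q_j$ with $j\le n$;
- in a $b$-entry, the received $q$ and the emitted $q'$ become $q_j$ and $q'_{j+1}$, for any $j<n$.

These grammars belong to the class and increase with $n$.

Erasing the indices turns a parse in $H_n$ into a parse in $H$ with the same yield and links. Along each of its coloured paths the indices were $1,2,3,\dots$, so each path has at most $n$ links. If $\#_c=2$, there is just one path, and it has $\#_b+1$ links. This proves (3) and one inclusion of (2).

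Finally, by the claim, the coloured links of any parse in $H$ can be numbered $1,2,3,\dots$ along each path. By Lemma 1(1), this gives a parse in some $H_n$ with the same yield. ∎

**Proof 5 (proof of the theorem).** The implication (i) ⇒ (ii) was recalled in Section 2.3.

For (ii) ⇒ (iii), suppose that some $G$ in the class is not chain-bounded, and apply Lemma 4. By items (1) and (3), no $TL_h(H_n)$ equals $TL_h(H)$. By item (2), these languages increase to $TL_h(H)$. So they have a strictly increasing subsequence with union $TL_h(H)$, which is a limit point.

The implication (iii) ⇒ (iv) is Lemma 3, and (iv) ⇒ (i) is Lemma 5 below. Only Lemma 4 uses three words. ∎

**Corollary 1.** *Let $|\Sigma|\ge3$. The class of all LGs is learnable from $h$-typed examples if and only if no type is open.*

**Proof 6.** Without open types there are no chains. If $p$ is an open atom, the evident derivations of $S/p,\ p/p,\dots,p/p,\ p\vdash S$ contain chains of every length. ∎

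### 3.2 Learning Strategy

The learner needs no bound on chains, and it does not test the inclusion of typed languages. Like Kanazawa's learner from strings [9], it compares grammars on examples of bounded length. Fix an effective enumeration $G_0,G_1,\dots$ of $\mathcal{LG}_{h,\kappa}$.

**Algorithm 1.** On input $s_0,\dots,s_n$:

1. Let $T_n$ be the set of types attached to words in the input.
2. Call $i\le n$ a *candidate* if $G_i$ is over $T_n$ and $s_0,\dots,s_n\in TL_h(G_i)$.
3. For each candidate $i$, compute the finite set $E_i$ of members of $TL_h(G_i)$ with at most $n$ words.
4. Output $G_i$ for the least candidate $i$ such that $E_i$ is minimal under inclusion among these sets. If there is no candidate, output $G_0$.

**Lemma 5.** *Under condition (iv), Algorithm 1 learns $\mathcal{LG}_{h,\kappa}$.*

**Proof 7.** Let the input enumerate $L=TL_h(G)$, and let $T$ be the finite set of types attached to words in $L$. Deleting from $G$ the entries of other types preserves both $L$ and membership in the class. So there is a least $i^*$ such that $G_{i^*}$ is over $T$ and generates $L$.

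By (iv), the grammars of the class over $T$ generate finitely many typed languages $K$. Hence, for all large $n$:

- $T_n=T$ and $n\ge i^*$;
- every such $K$ with $L\not\subseteq K$ omits one of $s_0,\dots,s_n$;
- every such $K$ with $L\subsetneq K$ has a member outside $L$ with at most $n$ words.

At such a stage, $i^*$ is a candidate and every candidate generates a superset of $L$. The set $E_i$ is minimal exactly when $TL_h(G_i)=L$. The output is therefore $G_{i^*}$. ∎

### 3.3 Properties of the Criterion and Extensions

Each grammar uses finitely many types. By Theorem 1, $\mathcal{LG}_{h,\kappa}$ is therefore learnable if and only if its restriction to each finite set of types is learnable. For these restrictions the question can be decided.

**Theorem 2.** *It is decidable whether $\mathcal{LG}_{h,\kappa}$ is learnable from $h$-typed examples, given:*

- *a vocabulary of at least three words;*
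- *a finite set $T$ of types outside which $\kappa$ is zero, and the values of $\kappa$ on $T$;*
- *for each subterm of a type in $T$, whether it has an atom and whether it is open.*

**Proof 8.** By Theorem 1 and Lemma 2, it suffices to test whether each collapsed grammar $G$ of the class is chain-bounded. These grammars are finite in number and can be listed from the data.

Given $G$, build the grammar $H$ of Lemma 4. The names chosen for the atoms do not matter. The set $TL_h(H)$ is the string language of an LG over the finite vocabulary $\Sigma\times T$. By Pentus's theorem [13], every such LG can be effectively converted into a context-free grammar with the same language.

Intersect this language with the regular set $\{s:\#_c(s)=2\}$, and erase every letter not counted by $\#_b$. The result is effectively context-free. By Lemma 4(1), it is finite exactly when $G$ is chain-bounded. Finiteness of context-free languages is decidable. ∎

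The next test also applies when infinitely many types are allowed.

**Definition 8 (Transmission graph).** The vertices of the *transmission graph* of $(h,\kappa)$ are the pairs $(\sigma,\varepsilon)$ with $\sigma$ open and $\varepsilon\in\mathbb Z/2$. Suppose that some free category has distinct occurrences $x,y$ of open atoms, with types $\sigma,\sigma'$ and levels $z,z'$. Then there is an edge from $(\sigma,z\bmod2)$ to $(\sigma',(z'+1)\bmod2)$.

**Theorem 3.**

1. *If the transmission graph has no directed cycle, then $\mathcal{LG}_{h,\kappa}$ is learnable from $h$-typed examples.*
2. *The converse holds if $|\Sigma|\ge3$, $\kappa\ge1$ everywhere, and open atoms occur in free categories only as the head or as the head of an argument.*

**Proof 9.** (1) Given a chain, associate with $\lambda_j$ the type of its atom and the parity of the level of its end at $v_j$. By Lemma 1(3), these vertices form a walk in the graph. One grammar involves only finitely many vertices, so its chains are bounded if there is no cycle. Theorem 1 applies.

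(2) Suppose that there is a cycle. The head of a category has level $0$, and the heads of its arguments have levels $\pm1$. So every edge from a vertex of even parity leads to a vertex of even parity, and the cycle is entirely even or entirely odd. Exchanging $x$ and $y$ reverses an edge and changes both parities. We may therefore assume that the cycle is even.

Passing to representatives, we obtain periodic sequences of open atoms $p_0,p_1,\dots$ and free categories $A_0,A_1,\dots$ such that $A_i$ has head $p_i$ and has an argument $X_i$ with head $p_{i+1}$. Types do not depend on the directions of slashes. So we may assume that $X_i$ is the only right argument of $A_i$, and that $X_i$ has only right arguments.

Let $\Psi_i$ list the arguments of $X_i$, and let $\Phi_i$ list the other arguments of $A_i$, in the orders that make the following inference derivable for nonempty $\Gamma$:

$$\frac{\Gamma,\Psi_i\vdash p_{i+1}}{\Phi_i,A_i,\Gamma\vdash p_i}\tag{$*$}$$

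To derive it, use $[/R]$ to obtain $\Gamma\vdash X_i$, and then build $A_i$ by left rules from the axiom $p_i\vdash p_i$. The head of $A_i$ is linked to the new succedent. The occurrence that was linked to the old succedent is now linked to the head of $X_i$.

Given $n\ge2$, write $\Psi_0,\dots,\Psi_{n-1}$ as $C_1,\dots,C_k$, and put

$$\Omega_n=p_n/S,\ (S/C_k)/S,\ \dots,\ (S/C_1)/S,\ S .$$

Then $\Omega_n,\Psi_0,\dots,\Psi_{n-1}\vdash p_n$ is derivable. Applying $(*)$ for $i=n-1,\dots,0$, and then $[/L]$, gives

$$S/p_0,\ \Phi_0,A_0,\ \dots,\ \Phi_{n-1},A_{n-1},\ \Omega_n\vdash S .$$

In this derivation the displayed $A_0,\dots,A_{n-1}$ form a chain.

By periodicity, the categories at the other positions come from a finite set independent of $n$. For each $D$ in this set, choose a category $Z_D$ built from $S$. If their lengths grow fast enough, the types of all the $Z_D$ and $D/Z_D$ are pairwise distinct. At each of those other positions, replace $D$ by the pair $D/Z_D,\ Z_D$, using $[/L]$. This keeps the chain.

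Assign all the $A_i$, $Z_D$ and $D/Z_D$ to one word. The resulting grammar has at most one category of each non-free type, so it belongs to the class. It is not chain-bounded, and Theorem 1 applies. ∎

**Example 1.** Let $\Theta=\{e,t\}$ and $\sigma=(e,t)$. Let the atoms be $S$, one atom of type $e$, and infinitely many atoms of type $\sigma$. Declare the following types free:

- every type in which $\sigma$ occurs at most once, such as the type $\sigma$ of nouns and intransitive verbs, $(e,\sigma)$ of transitive verbs, and $(\sigma,t)$ of quantifiers;
- the determiner type $(\sigma,(\sigma,t))$.

Give every other type any finite positive budget. The only edge of the transmission graph is $(\sigma,1)\to(\sigma,0)$. So this class, which contains that of [5], is learnable. If the modifier type $(\sigma,\sigma)$ is also made free, the categories $S/p$, $p/p$ and $p$ give unbounded chains. For $|\Sigma|\ge3$, learnability is then lost.

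**Example 2.** A cycle in the graph does not always prevent learning. Keep the same $h$, and let $\mu=((\sigma,\sigma),t)$ be the only free type. The category $S/(p/p)$ gives a loop in the graph, but there are no chains.

To see this, note that an axiom cannot be the premise of a right rule, because antecedents are nonempty. So, unless the whole derivation is an axiom, each link has an end that is an immediate subformula of a category built by a left rule. In an antecedent category of type $\mu$, every open atom is an immediate subformula of the argument of type $(\sigma,\sigma)$, and that argument is built by a right rule. Hence no link joins two such atoms, and the class is learnable by Theorem 1.

Finally, unbounded ambiguity gives new typed languages as well as new grammars.

**Proposition 1.** *Let $|\Sigma|\ge3$, and let $\mathcal{LG}_{h,\kappa}$ be the learnable class of Example 1. For every typing function $h'$ and every budget $\kappa'$ with only finite values, some typed language of $\mathcal{LG}_{h,\kappa}$ is not the $h'$-typed language of any grammar in $\mathcal{LG}_{h',\kappa'}$.*

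**Proof 10.** Take $m>\kappa'((\sigma,(\sigma,t)))$ and distinct atoms $p_1,\dots,p_m$ with $h(p_i)=\sigma$. Let $P_i=(\cdots(p_i/S)\cdots)/S$, with $i$ arguments. Let $G$ have the entries

$$\langle a,S\rangle,\qquad\langle b,P_i\rangle,\qquad\langle c,(p_i\backslash S)/p_i\rangle\qquad(1\le i\le m).$$

All of them are free, so $G\in\mathcal{LG}_{h,\kappa}$. Put $u_i=\langle b,h(P_i)\rangle\langle a,t\rangle^i$ and $w=\langle c,(\sigma,(\sigma,t))\rangle$. Then $u_iwu_i\in TL_h(G)$. For $i\ne j$ we have $u_iwu_j\notin TL_h(G)$, since $p_i$ would occur an odd number of times.

We use a standard fact, which follows by induction on derivations. If $\Gamma\vdash p$ is derivable and $p$ is an atom, then some category in $\Gamma$ has head $p$, and the categories on its two sides split into nonempty blocks that derive its left and right arguments.

Suppose that $TL_{h'}(G')=TL_h(G)$, and apply this fact to a parse of $u_iwu_i$ in $G'$. The distinguished category does not belong to $a$, because it would then be $S$, which has no arguments. It does not belong to $b$ either. A category of type $h(P_i)$ with head $S$ has an atomic argument of type $e$, and no block derives this atom, since no category in the sentence has a head of type $e$.

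So the distinguished category $C_i$ belongs to $c$. Having head $S$, it has exactly two arguments. One is derived by the left copy of $u_i$ and the other by the right copy. If $C_i=C_j$ with $i\ne j$, these derivations combine into a parse of $u_iwu_j$, which is impossible. Thus $c$ has at least $m$ categories of type $(\sigma,(\sigma,t))$, and $G'\notin\mathcal{LG}_{h',\kappa'}$. ∎

## 4 Conclusion

The restriction on ambiguity in the theorem of Dudau-Sofronie and Tellier can be replaced by the boundedness of chains. Among the classes defined by a bound for each type, over at least three words, this condition is necessary as well as sufficient. It is decidable for finite sets of types, and it admits typed languages that no system of finite bounds covers.

Our learner is enumerative, and we make no claim about its efficiency. We leave open whether the condition is necessary for vocabularies of one or two words. We also leave open whether it is decidable when finitely many types are free and every other type has budget one.
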